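# Markovian Interference in Large Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study A/B tests in marketplaces where customers compete for a shared inventory. The Differences-in-Q's (DQ) estimator of Farias, Li, Peng and Zheng corrects for this interference and performs very well in simulations. Its guarantees, however, become vacuous as the market grows, and they do not cover the function approximation that a large state space requires. We determine, up to a logarithmic factor, the minimax error of an A/B test in a thick market with $N$ distinct listings and an unknown choice model. For a treatment of size $\delta$, we show that the bias of DQ is $O(\delta^3)$ uniformly in $N$. We then estimate DQ without fitting any value function or choice model, by using the random times at which listings are released as an experiment on supply. Matching lower bounds show that no estimator is more accurate. They also show that debiasing is limited by the duration of a test, however much traffic it has, and that improving on the order of DQ's bias takes about $N^2$ rental durations.

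## 1 Introduction

When a treated customer books a listing, a control customer may lose the chance to book it. Comparing the two arms of an A/B test therefore misstates the effect of a launch, often by an amount comparable to the effect itself [3, 15]. Farias, Li, Peng and Zheng [8] modeled this as *Markovian interference* and proposed comparing the arms' Q-values in place of their rewards. We ask whether this correction remains valid at the scale of a marketplace, and whether any other use of the same data could do better.

**Large Markets and Existing Approaches:** Consider $N$ listings and a treatment that changes booking rates by $\delta$. The test lasts $T$ rental durations, so it sees on the order of $NT$ customers. Existing theory meets two obstacles here.

**1. The mixing time.** The bias bound in [8] is of order $(\delta\, t_{\rm mix})^2$, with time counted in events. Later bounds involve the same product [17, 25]. Since $t_{\rm mix}$ is at least of order $N$, these bounds are informative only when $\delta\ll 1/N$.

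**2. The state space.** With distinct listings there are $2^N$ states. Approximating the Q-function introduces an uncontrolled bias. Replacing it by realized future rewards [9, 17] introduces noise that does not shrink with $N$ or with $\delta$.

**Contributions:** Suppose the listings are divided into $d$ segments within which the treatment has the same proportional effect. The choice $d=N$ is always available and assumes nothing. Our main result is the following.

*In thick markets with $8\le T\le N$, the minimax error in the average treatment effect is, up to a factor $\sqrt{\log T}$,*

$$
\min\Big\{\delta,\ \ \delta^3+\frac1{\sqrt{NT}}+\frac{\delta}{\sqrt T}+\frac1T\sqrt{\frac dN}\Big\}. \tag{1}
$$

The result has three parts.

**1. Bias independent of market size.** DQ has bias $O(\delta^3)$ for every $N$ (**Theorem 1**). Substitution between listings need not be weak. The proof replaces mixing by the decay of discrete derivatives.

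**2. An estimator with no function approximation.** We introduce the *supply-shock* estimator, which attains the second expression in (1) (**Theorem 2**). It adjusts the naive estimate by one covariance between two scalar time series.

**3. Optimality.** Every term in (1) is necessary (**Theorem 3**). For longer tests the optimal error falls in steps $\delta^3,\delta^5,\delta^7,\dots$, and each step multiplies the required duration by $N^2$ (**Theorem 4**).

### 1.1 An Illustrative Example

The first simulation in [8] uses a market from [15] with $N=5000$ identical listings. A customer in arm $a$ who finds a fraction $x$ of them available books with probability $v_ax/(1+v_ax)$, where $v_0=0.315$ and $v_1=0.3937$. The two transition kernels differ by about $0.02$ in total variation, and the relaxation time is about $8000$ events. The product that the theory needs to be small therefore exceeds $100$. Yet the reported asymptotic bias of DQ is about $5\times10^{-7}$ in magnitude, against an effect of $1.5\%$. Theorem 1 covers this market.

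Now let every listing be different. A customer of an unobserved type $\theta$ books an available listing $i$ with probability

$$
\frac{v^a_{\theta i}}{N+\sum_{j\text{ available}}v^a_{\theta j}}. \tag{2}
$$

The attractions $v^a_{\theta i}$ are unknown, and there may be any number of types.

**Existing Approach 1: Naive.** The difference between the arms credits the treatment with every extra booking. It omits the *shadow price* of the booked listing, which is the future revenue lost because the listing is occupied. Its bias is of order $\delta$.

**Existing Approach 2: Monte Carlo DQ.** One can correlate each customer's coin flip with subsequent revenue. Each of about $NT$ flips is then multiplied by a revenue fluctuation of order at least $\sqrt N$. Even when $\delta=0$, the resulting standard deviation is at least of order $T^{-1/2}$. This improves on the naive estimator only when $T\gg\delta^{-2}$.

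**The Supply-Shock Approach.** Listings are released at random times, and each release raises expected future revenue by exactly the shadow price of that listing. We weight each release by the observed lift of its listing, and correlate the weighted releases with subsequent revenue. Individual shadow prices are estimated very poorly, but the single combination that matters is estimated well.

| Estimator | Error for $d=N\to\infty$ |
|---|---|
| Naive | order $\delta$ |
| Monte Carlo DQ | standard deviation $\Omega(T^{-1/2})$ |
| Supply-shock | $\tilde O(\delta^3+\delta T^{-1/2}+T^{-1})$ |
| Any estimator, worst case | $\Omega(\min\{\delta,\ \delta^3+\delta T^{-1/2}+T^{-1}\})$ |

By (1), the duration needed to remove most of the interference bias is about $1/\delta$ when nothing is known about the listings. If $d\le N\delta^2$, a constant number of rental durations suffices.

**Aside: Other Designs.** As in [8], the data come from simple randomization in steady state. Switchbacks and before-and-after comparisons use other variation, and our lower bounds do not apply to them.

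### 1.2 Related Literature

DQ, its Taylor expansion and its higher-order corrections are due to [8]. The underlying perturbation identity goes back to [22]. Monte Carlo and truncated versions appear in [9, 17], and a version for queues in [14]. The absence of a second-order term under a 50/50 split follows from symmetry, and third derivatives are bounded through mixing in [25]. What is new in Theorem 1 is the uniformity in $N$. Minimax rates for off-policy evaluation under mixing alone [13, 20] have exponents that vanish as the mixing time grows.

Our market is a nonparametric version of that of Johari, Li, Liskovich and Weintraub [15]. Work on such markets has mostly compared particular designs and estimators [6, 15, 16]. Other approaches perturb prices or payments [23, 24], compute shadow prices from the platform's matching program [5], or exploit the structure of a queue [18]. We know of no earlier minimax result for this model.

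Several tools are borrowed. Lemma 1 extends the classical gradient estimate for particle systems [19], and is a bound on Stein factors of the kind used in [1, 4, 11]. The estimator draws on likelihood-ratio gradient estimation [12], on the use of stock-outs to learn substitution [7], and on the aggregation of idiosyncratic shocks into an instrument [10]. The last term of (1) resembles rates for quadratic functionals [2], and its proof is a strong data processing argument [21].

## 2 Model

The state is $s\in\{0,1\}^N$, where $s_i=1$ means that listing $i$ is available. Fix a constant $L\ge2$. Customers arrive in a Poisson stream of rate $LN$; a lower rate is covered by adding fictitious customers who never book. A customer in arm $a\in\{0,1\}$ books listing $i$ with probability $s_i\lambda_i^a(s)/(LN)$, and leaves if no listing is booked. The function $\lambda_i^a$ is unknown and does not depend on $s_i$.

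A booking earns $r_i\in[0,1]$. The listing is released after an exponential time of rate $\mu_i\in[1,L]$, so one time unit is comparable to a rental duration. We take the $\mu_i$ as known. Section 5.2 shows that they can be estimated from past rentals.

If each customer is treated with probability $p$, the booking rates are $\lambda_i^p=p\lambda_i^1+(1-p)\lambda_i^0$. Let $\rho_p$ be the stationary law and $g_p(s)=\sum_i r_is_i\lambda_i^p(s)$ the revenue rate. Writing $\rho f$ for the mean of $f$ under $\rho$, define

$$
F(p)=\frac{\rho_pg_p}{N},\qquad \mathrm{ATE}=F(1)-F(0).
$$

We drop the index $p$ when $p=1/2$.

Let $\nabla_if(s)=f(s^{i\to1})-f(s^{i\to0})$ and $\nabla_S=\prod_{i\in S}\nabla_i$.

**Assumption 1 (Substitution).** For all $a,j,s$,
$$\sum_{i\ne j}s_i|\nabla_j\lambda_i^a(s)|\le\lambda_j^a(s).$$

Every random-utility model satisfies this. When $j$ becomes available, any customer who changes their choice changes it to $j$.

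**Assumption 2 (Thickness of order $k$).** We have $\lambda_i^a\ge1/L$. For some $\delta\in(0,1]$ and all $S$ with $0\le|S|\le k$,

$$
|\nabla_S\lambda_i^a|\le LN^{-|S|},\qquad |\nabla_S(\lambda_i^1-\lambda_i^0)|\le\delta N^{-|S|}.
$$

Unless stated otherwise, $k=3$. The assumption says that no small group of listings has much influence on the demand for another. Up to constants, it holds in the following two settings.

- The model (2), with attractions bounded above and below, and changed by $O(\delta)$ under treatment.
- Customers have arbitrary preferences over a random consideration set, which contains any given $m\le k+1$ listings with probability $O(N^{-m})$. Each listing is the first choice of a fraction $\Omega(1/N)$ of customers. Given the consideration set, the treatment changes preferences with probability $O(\delta)$.

**Segments.** The *lift* of listing $i$ is $\ell_i=(\lambda_i^1-\lambda_i^0)/\lambda_i$. The analyst supplies a partition of the listings into at most $d$ segments. Let $\eta$ be the largest value of $|\ell_i(s)-\ell_j(s)|$ with $i,j$ in the same segment. Singleton segments give $\eta=0$, and segments of interchangeable listings give $\eta=O(\delta/N)$. Baseline demand may vary freely within a segment.

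**The Inference Problem.** We observe the market on $[0,T]$ under $p=1/2$, starting from $\rho$. The data are the state path and every customer's arrival time, arm and booking. The goal is to estimate the ATE.

Throughout, $K$ and $c$ denote positive constants that depend only on $L$ and $k$.

## 3 The Supply-Shock Estimator

### 3.1 An Idealized Estimator

Let $P_t$ be the semigroup of the market during the test. Define

$$
Gf=\int_0^\infty(P_tf-\rho f)\,dt,\qquad V=Gg,\qquad \pi_i=\nabla_iV.
$$

Here $V$ is the relative value function and $\pi_i$ is the shadow price of listing $i$. The difference in Q-values per unit time, and its stationary mean per listing, are

$$
q=\sum_i s_i(\lambda_i^1-\lambda_i^0)(r_i-\pi_i),\qquad \mathrm{DQ}=\frac{\rho q}{N}. \tag{3}
$$

Up to the unit of time, this is the idealized estimator of [8].

**Theorem 1 (Bias, uniformly in market size).** *Under Assumptions 1 and 2,*

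$$
|\mathrm{ATE}|\le K\delta,\qquad |\mathrm{ATE}-\mathrm{DQ}|\le K\delta^3 .
$$

*More generally, under thickness of order $k\ge2$ there are numbers $a_1=\mathrm{DQ},a_2,\dots,a_{k-1}$ with $|a_j|\le K\delta^j$ such that, for $|z|\le1/2$,*

$$
\Big|F(\tfrac12+z)-F(\tfrac12)-\sum_{j=1}^{k-1}a_jz^j\Big|\le K\delta^k|z|^k. \tag{4}
$$

### 3.2 The Estimator

Let $R_t$ be the revenue up to time $t$, and $R_t^a$ the part earned in arm $a$. Let $J_i(t)$ count the releases of listing $i$.

1. Let $B_C^a$ count the bookings in segment $C$ by arm $a$ during $[0,T/2]$, and let $B_C=B_C^0+B_C^1$. For $i\in C$, set $w_i=2(B_C^1-B_C^0)/B_C$, with $0/0=0$. Set $\hat g=2R_{T/2}/T$.

2. On $I=(T/2,3T/4]$, form the weighted supply shock
$$dM_t=\sum_i w_i\big(dJ_i(t)-\mu_i(1-s_i(t))\,dt\big).$$

3. With $H=\frac12\log T$, report
$$
\widehat{\mathrm{ATE}}=\frac{2(R_T^1-R_T^0)}{NT}-\frac4{NT}\int_I\big(R_{t+H}-R_t-H\hat g\big)\,dM_t. \tag{5}
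$$

The first term in (5) is the naive estimator. The integral is a pathwise Stieltjes integral. The estimator uses neither $L$ nor $\delta$, and its running time is linear in the size of the log.

**Theorem 2 (Error of the supply-shock estimator).** *Under Assumptions 1 and 2, for all $N$ and all $T\ge8$,*

$$
\mathbb E\big|\widehat{\mathrm{ATE}}-\mathrm{ATE}\big|\le K\left[\delta^3+\eta+\frac1{\sqrt{NT}}+\frac\delta{\sqrt N}+\sqrt{\log T}\left(\frac\delta{\sqrt T}+\frac1T\sqrt{\frac dN}\right)\right].
$$

### 3.3 Proof of Theorem 1

The generator is

$$
\mathcal L_pf=\sum_iv_i\nabla_if,\qquad v_i(s)=\mu_i(1-s_i)-s_i\lambda_i^p(s).
$$

Listing $i$ changes state at rate $|v_i|\le L$. By convexity, $\lambda^p$ satisfies the bounds assumed for $\lambda^a$. We measure functions by the seminorms

$$
[f]_m=\max_{1\le|S|\le m}N^{|S|-1}\|\nabla_Sf\|_\infty .
$$

We use two elementary facts. First, if $s$ vanishes on $S$, applying the product rule one coordinate at a time gives

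$$
\nabla_S(uf)(s)=\sum_{A\subseteq S}\nabla_Au(s)\,\nabla_{S\setminus A}f(s^{A\to1}). \tag{6}
$$

Second, let $u_i=-s_i(\lambda_i^1-\lambda_i^0)$. Separating the cases $i\in A$ and $i\notin A$, Assumption 2 gives, for $|A|=l\le k$,

$$
\sum_i|\nabla_Av_i|\le KN^{1-l},\qquad \sum_i|\nabla_Au_i|\le K\delta N^{1-l}. \tag{7}
$$

In the same way, $[g_p]_k\le K$ and $[g_1-g_0]_k\le K\delta$.

**Lemma 1 (Decay of derivatives).** *Let $P_t^p=e^{t\mathcal L_p}$. For every $p\in[0,1]$ and $m\le k$,*
$$[P_t^pf]_1\le e^{-t}[f]_1,\qquad [P_t^pf]_m\le Ke^{-t}[f]_m .$$

*Proof.* Let $f_t=P_t^pf$ and $D_m(t)=\max_{|S|=m}\|\nabla_Sf_t\|_\infty$. Take any pair $(S,s)$ attaining the maximum. We may assume that $s$ vanishes on $S$ and, after changing the sign of $f$, that $\nabla_Sf_t(s)=D_m$. By (6),

$$
\frac d{dt}\nabla_Sf_t(s)=\sum_{A\subseteq S}\sum_i\nabla_Av_i(s)\,\nabla_{S\setminus A}\nabla_if_t(s^{A\to1}).
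$$

We bound the contribution of each $A$.

- The set $A=\emptyset$ contributes $\mathcal L_p(\nabla_Sf_t)(s)$. This is nonpositive because $s$ is a maximizer.
- For $A=\{j\}$, the term $i=j$ equals $-(\mu_j+\lambda_j^p(s))D_m$. Terms with $i\in S\setminus\{j\}$ vanish. By Assumption 1, the remaining terms total at most $\lambda_j^p(s)D_m$. The contribution is therefore at most $-D_m$.
- A set of size $l\ge2$ contributes at most $KN^{1-l}D_{m-l+1}$, by (7).

Hence the right derivative of $E_m=N^{m-1}D_m$ satisfies

$$
E_m'\le-mE_m+K\sum_{1\le j<m}E_j .
$$

Grönwall's inequality and induction on $m$ give the claim. ∎

Lemma 1 implies $[Gf]_m\le K[f]_m$. Let $\mathcal D=\mathcal L_1-\mathcal L_0=\sum_iu_i\nabla_i$. By (6) and (7),

$$
\|\mathcal Df\|_\infty\le KN\delta\,[f]_1,\qquad [\mathcal Df]_m\le K\delta\,[f]_{m+1}.
$$

Thus each application of $\mathcal DG$ gains a factor $\delta$ and uses up one derivative. No factor of the mixing time appears.

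Since $q=g_1-g_0+\mathcal DGg$, we have $\|q\|_\infty\le KN\delta$ and $[q]_{k-1}\le K\delta$. By induction,

$$
\|(\mathcal DG)^jq\|_\infty\le KN\delta^{j+1},\qquad 0\le j\le k-1. \tag{8}
$$

Let $p=\frac12+z$, so that $\mathcal L_p=\mathcal L+z\mathcal D$. From $\rho_p\mathcal L_pGf=0$ and $\mathcal LGf=\rho f-f$ we get

$$
\rho_pf=\rho f+z\,\rho_p\mathcal DGf .
$$

Taking $f=g$ gives $NF(p)=\rho g+z\rho_pq$. Applying the identity repeatedly to the last term gives

$$
NF(p)=\rho g+\sum_{j=1}^{k-1}z^j\rho(\mathcal DG)^{j-1}q+z^k\rho_p(\mathcal DG)^{k-1}q .
$$

With (8), this proves (4). For the first two claims, take $k=3$ and subtract the cases $z=\pm\frac12$. The quadratic term cancels. ∎

### 3.4 Proof of Theorem 2

Put $\varepsilon=T^{-1/2}+N^{-1/2}$, and let $\nu_i=\rho(s_i\lambda_i)$ be the turnover rate of listing $i$. The following lemma is proved in Appendix A.

**Lemma 2 (Fluctuations).**

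(a) *For every $f$, $\mathrm{Var}_\rho f\le LN[f]_1^2$.*

(b) *The number $J_i(I)$ of releases of $i$ during $I$ satisfies $\mathbb E|4J_i(I)/T-\nu_i|\le K\varepsilon$.*

(c) *For every segment $C$, $\mathbb E[1/(B_C\vee1)]\le K/(|C|T)$ and $\mathbb P(B_C<c|C|T)\le K/T$.*

Write $\bar\pi_i=\rho\pi_i$ and $\bar\ell_i=\rho\ell_i$. Lemma 1 gives $[V]_2\le K$, so $|\pi_i|\le K$ and $[\pi_i]_1\le K/N$. Assumption 2 gives $|\ell_i|\le L\delta$ and $[\ell_i]_1\le K\delta/N$. By Lemma 2(a),

$$
\rho|\pi_i-\bar\pi_i|\le K/\sqrt N,\qquad \rho|\ell_i-\bar\ell_i|\le K\delta/\sqrt N. \tag{9}
$$

Therefore (3) becomes

$$
\mathrm{DQ}=\frac{\rho(g_1-g_0)}N-\frac1N\sum_i\bar\ell_i\nu_i\bar\pi_i+O(\delta/\sqrt N). \tag{10}
$$

The naive term in (5) is the time average of $(g_1-g_0)/N$ plus a martingale term of variance at most $K/(NT)$. By Lemma 2(a), it estimates the first term of (10) with mean absolute error at most $K/\sqrt{NT}+K\delta/\sqrt N$. It remains to show that the correction in (5) estimates the second term.

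**Step 1: the weights.** Given the entire state path, the arms of the bookings are independent. A booking of $i$ in state $s$ is treated with probability $\frac12+\frac14\ell_i(s)$. So for $i\in C$ we can write

$$w_i=\tilde w_C+\xi_C .$$

Here $\tilde w_C$ is the average lift over the $B_C$ bookings, taken as zero if there are none. Given the path, the $\xi_C$ are independent, with mean zero and variance at most $4/(B_C\vee1)$. Since $|\tilde w_C|\le L\delta$, Lemma 2(c) gives

$$
W^2:=\frac1N\,\mathbb E\sum_iw_i^2\le K\Big(\delta^2+\frac d{NT}\Big). \tag{11}
$$

Fix $i\in C$. Bookings in $C$ have intensity at most $L|C|$. By (9), the sum of $|\ell_i(s(t-))-\bar\ell_i|$ over their times has mean at most $K|C|T\delta/\sqrt N$. Splitting on the event $B_C\ge c|C|T$, we obtain

$$
\mathbb E|\tilde w_C-\bar\ell_i|\le\eta+K\delta\varepsilon. \tag{12}
$$

**Step 2: an exact decomposition.** Let $f_x=P_xg-\rho g$ and $V_h=\int_0^hf_x\,dx$. Then $[f_x]_1\le Ke^{-x}$. Since $\rho V_h=0$, Lemma 2(a) gives $\rho V_h^2\le KN$.

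Let $U_i(u)$ be the number of state changes of listing $i$ up to time $u$, minus $\int_0^u|v_i(s(t))|\,dt$. The $U_i$ are orthogonal martingales. Because $\mathcal LV_h=f_h-g+\rho g$, the process $u\mapsto V_{t+h-u}(s(u))+R_u-u\rho g$ has no drift. Hence, pathwise and for all $t$ and $h$,

$$
R_{t+h}-R_t-h\rho g=V_h(s(t))+\sum_i\int_{(t,t+h]}\big[r_is_i+(1-2s_i)\nabla_iV_{t+h-u}\big](s(u-))\,dU_i(u). \tag{13}
$$

In particular, $\mathrm{Var}(R_{t+h}-R_t)\le KNh$ for $h\ge1$, and $\mathbb E(\hat g-\rho g)^2\le KN/T$.

Take $h=H$ in (13) and integrate against $dM_t$. At a release of $i$, the process $V_H(s(t))$ jumps by $\nabla_iV_H$. By Fubini's theorem, the integral in (5) equals

$$
\underbrace{\sum_iw_i\int_I\nabla_iV_H(s(t-))\,dJ_i(t)}_{X_1}
+\underbrace{\int_I\big[V_H(s(t-))+H(\rho g-\hat g)\big]dM_t}_{X_2}
+\underbrace{\sum_i\int_{T/2}^TZ_i(u)\,dU_i(u)}_{X_3}.
$$

Here, with $s=s(u-)$ and $M$ viewed as a signed measure supported on $I$,

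$$
Z_i(u)=r_is_i\,M\big([u-H,u)\big)+(1-2s_i)\int_0^H\nabla_if_x(s)\,M\big([u-H+x,u)\big)\,dx .
$$

**Step 3: the noise terms.** The weights are known at time $T/2$, so $M$ is a martingale on $I$. Its predictable variation grows at rate at most $L\sum_iw_i^2$. Conditioning on the data up to $T/2$ and then applying Cauchy–Schwarz gives

$$
\mathbb E|X_2|\le K\sqrt{NW^2}\,\sqrt{T(N+H^2N/T)}\le KNW\sqrt T .
$$

Each $Z_i$ is predictable. Since $|\nabla_if_x|\le Ke^{-x}$, Minkowski's inequality gives $\mathbb EZ_i(u)^2\le KHNW^2$. Thus $\mathbb EX_3^2\le KN^2THW^2$. By (11),

$$
\frac4{NT}\,\mathbb E|X_2+X_3|\le KW\sqrt{\frac HT}\le K\sqrt{\log T}\left(\frac\delta{\sqrt T}+\frac1T\sqrt{\frac dN}\right). \tag{14}
$$

**Step 4: the signal.** Write

$$
\frac{4X_1}{NT}=\frac1N\sum_iw_i\Psi_i,\qquad \Psi_i=\frac4T\int_I\nabla_iV_H(s(t-))\,dJ_i(t).
$$

We have $|\nabla_iV_H-\pi_i|\le Ke^{-H}=K/\sqrt T$. Releases have intensity at most $L$, so (9) and Lemma 2(b) give $\mathbb E|\Psi_i-\nu_i\bar\pi_i|\le K\varepsilon$. Together with (12), for $i\in C$,

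$$
\mathbb E|\tilde w_C\Psi_i-\bar\ell_i\nu_i\bar\pi_i|\le K(\eta+\delta\varepsilon). \tag{15}
$$

Finally, $\Psi_C=\sum_{i\in C}\Psi_i$ is a function of the state path. The number of releases in $C$ during $I$ is dominated by a Poisson variable of mean $L|C|T/4$, independent of the past. So the second moment of $\Psi_C$, given the data up to $T/2$, is at most $K|C|^2$. Therefore

$$
\mathbb E\Big(\frac1N\sum_C\xi_C\Psi_C\Big)^2\le\frac4{N^2}\sum_C\mathbb E\frac{\Psi_C^2}{B_C\vee1}\le\frac K{NT}. \tag{16}
$$

Combining (10), (14), (15), (16) and Theorem 1 proves the theorem. ∎

## 4 The Price of Simple Randomization

We next show that no other analysis of the same test does substantially better. Let $\mathcal R=\mathcal R(N,T,\delta,d)$ be the minimax mean absolute error over markets that satisfy Assumptions 1 and 2 and have at most $d$ segments with $\eta=0$. The estimator may use $L$, $\delta$, the $r_i$, the $\mu_i$ and the partition.

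**Theorem 3 (Minimax error).** *Let $8\le T\le N$ and $1\le d\le N$, and let $\mathfrak r$ be the expression (1). Then*

$$
c\,\mathfrak r\le\mathcal R\le K\sqrt{\log T}\;\mathfrak r .
$$

The term $\delta/\sqrt T$ does not involve $N$. A test of bounded duration therefore has worst-case error of order $\delta$, however many customers it sees.

The upper bound follows from Theorem 2, or from reporting zero and using $|\mathrm{ATE}|\le K\delta$. The rest of this section proves the lower bound.

### 4.1 A Family of Hard Markets

Set every $\mu_i=1$. Between $N/4$ and $N/2$ of the listings are *sources*, with reward $0$ and base booking rate $1$. The others are *sinks*, with reward $1$ and a common base rate $\Lambda$ that depends only on the availability of the sources.

Each listing has a constant lift with $|\ell_i|\le\delta/2$. Its rates in arms 1 and 0 are its base rate times $1+\ell_i/2$ and $1-\ell_i/2$. We require

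$$
|\Lambda-1|\le\tfrac14,\qquad |\nabla_S\Lambda|\le\tfrac14N^{-|S|}\quad\text{for }S\ne\emptyset .
$$

All booking rates then lie in $[9/16,25/16]$, and the left side of Assumption 1 is at most $5/16$. Both assumptions hold, to every order. During the test, the sources are independent symmetric two-state chains.

**Revenue.** Suppose a sink has booking rate $\lambda_t$. Its probability $x_t$ of being available, given the source paths, solves $\dot x=1-(1+\lambda_t)x$. For two rate paths we therefore have

$$
|x_t-x'_t|\le\int_{-\infty}^te^{-(t-u)}|\lambda_u-\lambda'_u|\,du. \tag{17}
$$

Comparing with the constant rate $\mathbb E\lambda$ shows that $\mathrm{Var}\,x\le\mathrm{Var}\,\lambda\le K/N$. Stationarity gives $1=(1+\mathbb E\lambda)\mathbb Ex+\mathrm{Cov}(\lambda,x)$. So, under either arm, a sink earns at rate

$$
1-\mathbb Ex=\psi(\mathbb E\lambda)+O(1/N),\qquad \psi(y)=\frac y{1+y}. \tag{18}
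$$

The error is zero when $\Lambda$ is constant.

**Information.** We give the estimator extra data. Let each customer pick a uniformly random listing $i$ and book it with probability $s_i\lambda_i^a/L$, and reveal the pick. Also reveal the availability of the sources at all negative times.

Consider two markets that differ only in $\Lambda$. Given the source data, their laws for the sink data satisfy

$$
\mathrm{KL}\le KN\int_{-\infty}^Te^{\min(t,0)}(\Lambda_t-\Lambda'_t)^2\,dt. \tag{19}
$$

Indeed, the initial sink states are independent Bernoulli$(x_0)$ variables with $x_0$ bounded away from $0$ and $1$, and (17) bounds their contribution. Each later customer contributes at most $K(\Lambda_t-\Lambda'_t)^2$.

We use Le Cam's bound: two markets with divergence at most $1/2$ and effects that differ by $\Delta$ force $\mathcal R\ge\Delta/4$.

### 4.2 Proof of the Lower Bound

**Sampling noise.** Take $\Lambda\equiv1$, with all lifts equal to $\beta$ or all equal to $-\beta$. The effects differ by at least $c\beta$, and the divergence is at most $K\beta^2NT$. Hence

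$$
\mathcal R\ge c\min\{\delta,(NT)^{-1/2}\}. \tag{20}
$$

**Unknown substitution.** Give every listing the lift $\delta/2$, and let

$$y=\frac1N\sum_{\text{sources }j}\big(s_j-\tfrac12\big).$$

For odd $m\le k$ and $0<\gamma\le1/(4\,m!)$, compare $\Lambda\equiv1$ with $\Lambda=1-\gamma y^m$.

The mean of $y$ is at most $-c\delta$ under global treatment and at least $c\delta$ under global control. In both cases $\mathbb Ey^m=(\mathbb Ey)^m+O(1/N)$. By (18), the two effects differ by at least $c\gamma\delta^m-K/N$.

During the test, $\mathbb Ey^{2m}\le KN^{-m}$. By (19), the divergence is at most $K\gamma^2TN^{1-m}$. Choosing $\gamma$ accordingly gives, for every $T\ge1$,

$$
\mathcal R\ge c\,\delta^m\min\Big\{1,\sqrt{N^{m-1}/T}\Big\}-\frac KN. \tag{21}
$$

The cases $m=1$ and $m=3$ give the terms $\delta/\sqrt T$ and $\delta^3$.

**Unknown alignment of lift and substitution.** If $d<64$, the last term of (1) is covered by (20). Otherwise, form $d'=\lfloor d/2\rfloor$ source segments of size $n=\lfloor N/(2d')\rfloor$. The sinks form one more segment, with lift zero.

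Draw independent uniform signs $\omega_C$ for the source segments. Under hypothesis $\chi\in\{\pm1\}$, segment $C$ has lift $\beta\chi\omega_C$, and

$$
\Lambda=1-\frac18\sum_C(1+\omega_C)\,y_C,\qquad y_C=\frac1N\sum_{j\in C}\big(s_j-\tfrac12\big).
$$

For a source with lift $\ell$, availability under treatment minus availability under control is $-\ell/(4-\ell^2/4)$. Also $(1+\omega_C)\omega_C=1+\omega_C$. So (18) gives

$$
\chi\cdot\mathrm{ATE}\ge c\beta-K/N\quad\text{whenever}\quad\sum_C(1+\omega_C)\ge d'/2. \tag{22}
$$

By Chebyshev's inequality, this condition fails with probability at most $4/d'\le1/8$.

We now show that $\chi$ is hard to detect. Split the data into three parts:

- $X$, the source data without the customers' arms. Its law does not depend on $(\chi,\omega)$.
- $Z$, the sink data. Given $X$, its law depends only on $\omega$.
- $Y_C$, the arms of the $A_C$ customers who pick a listing in source segment $C$. Given $X$, its law is $Q_C^+$ or $Q_C^-$, according to the sign of $\chi\omega_C$.

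Given $(X,\chi,\omega)$, the variables $Z$ and $(Y_C)_C$ are independent. The coordinates of $Y_C$ are independent coins with bias $O(\beta)$, so $\mathrm{KL}(Q_C^+\|Q_C^-)\le K\beta^2A_C$.

Let $\mathbb P_\chi$ be the law of the data, averaged over $\omega$. Let $\mathbb Q$ have the same law for $(X,Z)$, with each $Y_C$ drawn independently from $\bar Q_C=(Q_C^++Q_C^-)/2$. The law $\mathbb Q$ does not depend on $\chi$. The chain rule and convexity give

$$
\mathrm{KL}(\mathbb P_\chi\|\mathbb Q)\le\sum_C\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y_C\mid X,Z,\omega_{-C})\,\big\|\,\bar Q_C\big).
$$

Define
$$\Gamma(P,P')=\frac12\int\frac{(dP-dP')^2}{dP+dP'}\le\int\big(\sqrt{dP}-\sqrt{dP'}\big)^2\le\mathrm{KL}(P\|P'),$$
and let $m_C=\mathbb E[\omega_C\mid X,Z,\omega_{-C}]$. The conditional law of $Y_C$ above is $\bar Q_C+\chi m_C(Q_C^+-Q_C^-)/2$. Its chi-square divergence from $\bar Q_C$, which bounds its KL divergence, is

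$$m_C^2\,\Gamma(Q_C^+,Q_C^-)\le K\beta^2A_C\,m_C^2 .$$

By Bayes' rule, $\mathbb E[m_C^2\mid X,\omega_{-C}]$ equals $\Gamma$ evaluated at the two laws of $Z$ given by $\omega_C=\pm1$. Flipping $\omega_C$ changes $\Lambda$ by $y_C/4$, so (19) bounds this quantity. Hence

$$
\mathrm{KL}(\mathbb P_\chi\|\mathbb Q)\le K\beta^2N\sum_C\int_{-\infty}^Te^{\min(t,0)}\,\mathbb E\big[A_C\,y_C(t)^2\big]\,dt\le\frac{K\beta^2NT^2}d .
$$

The last step uses Cauchy–Schwarz, with $\mathbb EA_C^2\le K(nT)^2$ and $\mathbb Ey_C^4\le Kn^2/N^4$.

Take $\beta=c\min\{\delta,T^{-1}\sqrt{d/N}\}$ with $c$ small. By Pinsker's inequality, $\mathbb P_+$ and $\mathbb P_-$ are within $1/2$ in total variation. For uniform $\chi$, the sign of any estimator then differs from $\chi$ with probability at least $1/4$. With (22), this gives

$$
\mathcal R\ge c\min\Big\{\delta,\frac1T\sqrt{\frac dN}\Big\}-\frac KN. \tag{23}
$$

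**Combining the bounds.** Since $T\le N$, (20) gives $\mathcal R\ge c\min\{\delta,1/N\}$. This proves the theorem when $\delta\le1/N$. Otherwise it absorbs the terms $K/N$ in (21) and (23), and the three bounds together give $\mathcal R\ge c\,\mathfrak r$. ∎

## 5 Discussion: Higher Orders and the Assumptions

### 5.1 Higher-Order Corrections

The coefficients $a_3,a_5,\dots$ in (4) correspond to the higher-order corrections proposed in [8]. The next theorem says when each becomes usable.

**Theorem 4 (The cost of each order).** *Fix $\delta\in(0,1]$ and an odd $k\ge3$, and define $\mathcal R$ using thickness of order $k$. Let $T=N^\alpha$ with $k-3<\alpha\le k-1$, and let $d$ be arbitrary. Then*

$$
c\,\delta^k\le\liminf_{N\to\infty}\mathcal R\le\limsup_{N\to\infty}\mathcal R\le K\delta^k .
$$

The proof is in Appendix B. The reason for the steps is that aggregate availability fluctuates by only $N^{-1/2}$ during the test. Each further derivative of demand therefore costs a factor $N$ in duration, and only odd orders contribute to the ATE. In a market with thousands of listings, no realistic test improves on the order of DQ's worst-case bias.

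### 5.2 The Assumptions

**Release rates can be estimated.** Suppose we have at least $T$ past rental durations for each listing, independent of the test. From $n$ durations with sum $D$, the estimate $\hat\mu_i=(n-1)/D$ is unbiased and has variance $\mu_i^2/(n-2)$. These estimates are independent across listings.

Using them adds to $M$ the drift $\sum_iw_i(\mu_i-\hat\mu_i)(1-s_i(t))$, whose second moment is at most $KNW^2/T$. By (13), the integrand in (5) has second moment at most $KNH$. By Cauchy–Schwarz, the estimator changes by at most $KW\sqrt{H/T}$ in mean absolute value. This matches (14), so Theorem 2 still holds.

**Some smoothness is necessary.** Suppose Assumption 2 holds only to order 1. In Section 4.2, compare $\Lambda\equiv1$ with
$$\Lambda=1-\tfrac14\,\mathrm{sgn}(y)\,(|y|-c\delta)_+$$
for a small $c$. The effects differ by at least $c\delta-K/\sqrt N$. By (19) and Hoeffding's inequality, the divergence is at most $KNTe^{-c\delta^2N}$. For fixed $\delta$, every estimator then has worst-case error of order $\delta$ unless $T$ is exponential in $N$.

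**What is not covered.** Thickness excludes markets where substitution is concentrated on a few neighbors, and hard capacity thresholds such as that of the Erlang model. We also assume stationary demand and exponential rental times. We have not closed the gap of $\sqrt{\log T}$ in Theorem 3, and we report no simulations.

## 6 Conclusion

In a thick market, the bias of DQ is of third order whatever the mixing time. DQ can be estimated from bookings and releases without approximating a value function, and the resulting error is minimax optimal up to a logarithmic factor. Natural next steps are markets with local substitution and systems, such as ride-hailing, in which a booking also relocates supply.

## Appendix

### A. Proof of Lemma 2

(a) We have $\mathcal L(f^2)-2f\mathcal Lf=\sum_i|v_i|(\nabla_if)^2$ and $\rho\mathcal L=0$. Differentiating $\rho(P_tf)^2$ in $t$ and using Lemma 1 gives

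$$
\mathrm{Var}_\rho f=\int_0^\infty\rho\Big(\sum_i|v_i|(\nabla_iP_tf)^2\Big)dt\le LN[f]_1^2 .
$$

(b) Let $\bar\lambda_i=\rho\lambda_i$. By (a), $\mathrm{Var}_\rho\lambda_i\le K/N$. The drift of $s_i$ is
$$\mu_i-(\mu_i+\bar\lambda_i)s_i-(\lambda_i-\bar\lambda_i)s_i .$$
Over $I$, the increment of $s_i$ is bounded by $1$, and its martingale part has variance at most $KT$. So the time average of $s_i$ over $I$ is within $K\varepsilon$ of $\mu_i/(\mu_i+\bar\lambda_i)$ in $L^2$.

The count $J_i(I)$ equals $\mu_i\int_I(1-s_i)\,dt$ plus a martingale increment of variance at most $KT$. Hence $4J_i(I)/T$ has standard deviation at most $K\varepsilon$. Its mean is $\nu_i$, because releases and bookings balance in steady state.

(c) Drive each listing by independent Poisson clocks. Include a release clock of rate $\mu_i$, and a booking clock of rate $1/L$ whose rings always produce a booking if the listing is available. This is possible because $\lambda_i\ge1/L$.

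Suppose the release clock rings in the first half of a unit interval and the booking clock rings in the second half. Then the listing is booked during that interval. These events are independent across listings and intervals. So $B_C$ dominates a binomial variable with $|C|\lfloor T/2\rfloor$ trials and a success probability that depends only on $L$. The two claims follow from $\mathbb E[1/(1+\mathrm{Bin}(n,p))]\le1/(np)$ and Chebyshev's inequality. ∎

### B. Proof of Theorem 4

The lower bound is (21) with $m=k$. For the upper bound, we estimate $F$ near $1/2$ by importance sampling and then extrapolate.

Fix a small $b>0$. Let $\zeta=N^{-1/2-b}$ and $z\in\{0,\zeta,\dots,(k-2)\zeta\}$. Divide $[0,T]$ into windows of length $H=\log^2N$ and keep every second window. By Lemma 1, the law at time $H$ from any initial state is within $Ne^{-H}$ of $\rho$ in total variation. The retained windows can therefore be coupled to independent stationary windows, with failure probability tending to zero.

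In one window, let $Y$ be the revenue of the last time unit divided by $N$. Let
$$\Omega=\prod\big(1+2z(2a-1)\big),$$
where the product runs over the arms $a$ of the customers in the window. This is the likelihood ratio for treating with probability $\frac12+z$. By Lemma 1,

$$
\mathbb E[\Omega Y]=F(\tfrac12+z)+O(e^{-H}).
$$

For each fixed integer $j$, the Poisson formula gives $\mathbb E\Omega^j=\exp(O_j(NH\zeta^2))=O_j(1)$. All moments of $Y$ are also bounded. Put $Y'=Y-F(\frac12)$. By (13), $\mathbb EY'^2\le K/N$. Hölder's inequality then gives

$$
\mathbb E\big[(\Omega-1)^2Y'^2\big]\le\big(\mathbb EY'^2\big)^{1-b}\Big(\mathbb E\big[|\Omega-1|^{2/b}Y'^2\big]\Big)^b=O(N^{-1+b}).
$$

With bars denoting averages over the retained windows, define

$$
\hat F_z=\overline{\Omega Y}-(\bar\Omega-1)\bar Y=\bar Y+\overline{(\Omega-1)Y'}-(\bar\Omega-1)\overline{Y'} .
$$

The first form is computable from the data. The second form shows that

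$$
\hat F_z-F(\tfrac12+z)=O_P\big(N^{-1/2+b}\,T^{-1/2}\big).
$$

Let $\hat\Pi$ be the polynomial of degree at most $k-2$ that interpolates these estimates. Let $\Pi(z)=F(\frac12)+\sum_{j=1}^{k-2}a_jz^j$. By (4), $\Pi(z)$ differs from $F(\frac12+z)$ by $O(\zeta^{k-1})$ at the nodes. The Lagrange basis polynomials are $O(\zeta^{-(k-2)})$ at $\pm\frac12$. Hence

$$
(\hat\Pi-\Pi)(\pm\tfrac12)=O(\zeta)+O_P\big(N^{(k-3-\alpha)/2+(k-1)b}\big).
$$

Since $\alpha>k-3$, this tends to zero for small $b$, uniformly over the class of markets.

The power $k-1$ is even, so (4) gives $|\mathrm{ATE}-\Pi(\frac12)+\Pi(-\frac12)|\le K\delta^k$. Report $\hat\Pi(\frac12)-\hat\Pi(-\frac12)$, clipped to $[-L,L]$. Its worst-case mean absolute error is at most $K\delta^k+o(1)$. ∎
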